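# Tuning LBMP: Tight Bounds on Utilization and Throughput Reversals in Multipath Traffic Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multipath traffic management protocols such as TRUMP and LBMP give the operator a weight $w$ that trades user utility against link cost. In simulations, lowering $w$ raises both utilization and throughput, which suggests that $w$ is easy to tune. We determine how far this can fail at equilibrium, for logarithmic utilities, one weight common to all $m$ links, and no path regularization. Fix utilization levels $0<a<b<1$ and any strictly convex, increasing, differentiable barrier. If the marginal link cost is a pure power up to utilization $a$, lowering $w$ never brings the maximum utilization from $b$ down to $a$. For every other such barrier, including LBMP's logarithm, this happens $\Theta(\sqrt m)$ times in the worst case, even with at most three paths per source. The same dichotomy governs tuning $w$ from measurements when the path sets are unknown: one probe suffices in the first case, and $\Theta(\sqrt m)$ are needed in the second. For the logarithm barrier with $n\ge530$ sources, $m\ge4000n$ links, and unrestricted path sets, the worst-case number of times that lowering $w$ halves the aggregate throughput is $\Theta(\sqrt n\log(m/n))$.

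**Index Terms**—Traffic management, network utility maximization, multipath routing, logarithm barrier, lower bounds.

## 1 Introduction

Traffic management has to serve users, who want high rates, and operators, who want spare capacity for bursts. Optimization-based protocols combine these goals by maximizing aggregate utility minus a weighted link cost. TRUMP [2] does so with an exponential cost. The Logarithm-Barrier-based Multipath Protocol (LBMP) of Xu, Liu, Liu, and Zhang [1] uses a logarithm barrier. In both, the operator steers the network through the weight $w$ of the cost.

Xu et al. prove that LBMP's equilibrium approaches the utility optimum as $w$ and a path regularization parameter $\mu$ tend to zero. For the values of $w$ that an operator would use, their evidence is experimental. On three topologies, throughput and maximum link utilization both grow as $w$ falls. They also find that the useful values of $w$ are confined to a small interval, and they leave its automatic adjustment as future work.

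If this monotonicity held in general, even approximately, bisection would find a good weight for a given utilization cap. If it failed only for the logarithm, one could look for a better barrier. In this paper, we settle both questions for logarithmic utilities and a weight common to all links. We count *reversals*, that is, disjoint ranges of $w$ over which a metric moves a long way in the unexpected direction. With $\mu=0$, the results are as follows.

1. **Utilization.** Fix $0<a<b<1$ and a strictly convex, increasing, differentiable barrier. The worst-case number of drops of the maximum utilization from $b$ to $a$ is zero if the marginal cost is a pure power on $[0,a]$, and $\Theta(\sqrt m)$ otherwise (Theorems 3 and 8). The examples have at most three paths per source, but the paths are long. With paths of at most two links, LBMP can still have $\Omega(m^{1/3})$ reversals (Theorem 9).
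2. **Throughput.** For LBMP with $n\ge530$ sources and $m\ge4000n$ links, the worst-case number of halvings is $\Theta(\sqrt n\log(m/n))$ (Theorems 4 and 10). The examples have unit capacities and many paths per source.
3. **Tuning.** Suppose an operator observes equilibrium loads and rates but does not know the path sets. To keep utilization at most $b$ with a weight within a constant factor of the best one for level $a$, one probe suffices in the power case. Otherwise $\Theta(\sqrt m)$ probes are necessary and sufficient (Theorem 12).

The reversals in our examples persist for sufficiently small $\mu>0$.

Section 2 describes the model and earlier work, and Section 3 proves the upper bounds. Sections 4 and 5 construct the examples for utilization and throughput. Section 6 treats tuning, and Section 7 lists open questions.

## 2 Background and Related Work

We first fix the model and then relate our question to other studies of parametrized equilibria.

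### 2.1 Network Model

There are $m$ links with capacities $c_l>0$, and $n$ sources. As in [1], each source has a finite, nonempty list of paths, and a path is a nonempty set of links. Let $K$ be the total number of paths. Source $s$ sends at rate $z_j^s$ on its $j$th path, and $x_s=\sum_j z_j^s$. Link $l$ has load $y_l$ and utilization $\rho_l=y_l/c_l$. The *equilibrium* for weight $w>0$ solves

$$\max_{\mathbf z\ge0,\ \boldsymbol\rho<1}\ \sum_s\ln x_s+\mu\sum_{s,j}\ln z_j^s-w\sum_l f(\rho_l), \tag{1}$$

where $\mu\ge0$ and the middle term is absent if $\mu=0$.

Throughout, the marginal cost $g=f':[0,1)\to[0,\infty)$ is continuous, strictly increasing, and unbounded. LBMP has $f(\rho)=-\ln(1-\rho)$ and $g(\rho)=1/(1-\rho)$. Then (1) is problem (5) of [1] with $w_l=w$, up to an additive constant. We say that $g$ is a *power on $[0,a]$* if $g(\rho)=C\rho^\theta$ there, for some $C,\theta>0$.

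We write

$$W=1/w,\qquad N=n+\mu K,\qquad G(\rho)=\rho\,g(\rho).$$

The function $G$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. The metrics of [1] are $\mathtt{NU}(W)=\max_l\rho_l$ and $\mathtt{NT}(W)=\sum_s x_s$, and both are expected to increase with $W$.

Fix $0<a<b<1$. An interval $[W,W']$ is

- a *utilization reversal* if $\mathtt{NU}(W)\ge b$ and $\mathtt{NU}(W')\le a$;
- a *throughput reversal* if $\mathtt{NT}(W')\le\mathtt{NT}(W)/2$.

The number of reversals of either kind is the largest number of such intervals with disjoint interiors. Implied constants in the utilization bounds may depend on $g$, $a$, and $b$.

### 2.2 Equilibria under a Varying Parameter: An Overview

The closest work in congestion control is that of Tang, Wang, and Low [3]. They show that a fairer allocation can have higher throughput, and that added capacity can lower throughput. For Wardrop equilibria, Cominetti, Dose, and Scarsini [4] give structural conditions under which loads increase with demand. Klimm and Warode [5] show that the equilibrium can have exponentially many breakpoints as demand varies. Breakpoints are counted however small their effect, whereas a reversal is a large change in a network-wide metric. The special role of monomial costs in traffic assignment goes back to Dafermos and Sparrow [6].

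For the logarithm barrier, the equilibria form a central path. The square-root bound on the speed of such paths is classical [7]. Our Lemma 2 is an analogue for arbitrary link costs, proved by the monotonicity argument familiar from sensitivity analysis [8]. For linear programs, Deza, Nematollahi, and Terlaky [9] force a number of turns equal to the square root of the number of inequalities, up to polylogarithmic factors. We borrow their idea of steering a path with many repeated constraints. With very large coefficients, a central path can turn exponentially often [10].

These results concern the shape of a path in a general polytope. We are not aware of earlier tight bounds on reversals of maximum utilization or throughput, or of a classification of the link costs that avoid utilization reversals.

## 3 Upper Bounds on Reversals

In this section, we bound how fast the equilibrium can move with $W$, and we deduce bounds that do not depend on the capacities.

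### 3.1 Optimality Conditions

Call $d_l=g(\rho_l)/c_l$ the *length* of link $l$, so that its price is $p_l=wd_l$. Let $d_j^s$ be the total length of path $j$ of source $s$.

**Lemma 1.** *Problem (1) has a solution, and $\mathbf x$ and $\boldsymbol\rho$ are unique. A feasible $\mathbf z$ with $\mathbf x>0$ is optimal if and only if, for all $s,j$,*

$$d_j^s\ge W/x_s,\qquad z_j^s\,(d_j^s-W/x_s)=\mu W. \tag{2}$$

*At equilibrium,*

$$\sum_l G(\rho_l)=NW. \tag{3}$$

**Proof.** Extend $f$ to $\rho=1$ by its limit. The objective is then upper semicontinuous on a compact set, so it has a maximizer. Suppose some $\rho_l=1$ there. Replacing $\mathbf z$ by $(1-t)\mathbf z$ loses $O(t)$ utility, while the cost saved, divided by $t$, tends to infinity as $t\to0$. This contradicts optimality.

Uniqueness follows from strict concavity in $(\mathbf x,\boldsymbol\rho)$, and (2) states the Karush-Kuhn-Tucker conditions. Finally, $\sum_lG(\rho_l)=\sum_l y_ld_l=\sum_{s,j}z_j^sd_j^s=NW$. □

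For $\mu=0$, we use the payment interpretation of Kelly et al. [11]. Each source uses only its shortest paths, pays $d_l$ per unit of traffic on link $l$, and spends exactly $W$. Link $l$ collects $G(\rho_l)$.

Whether a vector with $\mathtt{NU}\le b$ satisfies (2) depends only on the values of $g$ on $[0,b]$. Our counts of utilization reversals therefore also apply to TRUMP's cost $e^\rho$ with a capacity constraint: make its derivative unbounded above $b$.

### 3.2 Control Parameter versus Equilibrium

**Lemma 2.** *Consider equilibria at $W$ and $W'$, mark the second by primes, and let $\xi_s=x_s'/x_s$. Then*

$$\sum_l(\rho_l-\rho_l')\big(g(\rho_l)-g(\rho_l')\big)+\sum_s\Big(\sqrt{W\xi_s}-\sqrt{W'/\xi_s}\Big)^2\le N\big(\sqrt W-\sqrt{W'}\big)^2. \tag{4}$$

*In particular, $\boldsymbol\rho$ is continuous in $W$. For the logarithm barrier, we also have*

$$\sum_s(\xi_s+1/\xi_s-2)\le m\big(\sqrt w-\sqrt{w'}\big)^2. \tag{5}$$

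**Proof.** The first sum in (4) equals $\sum_{s,j}(z_j^s-z_j^{s\prime})(d_j^s-d_j^{s\prime})$. Put

$$\psi(t)=W+W'-Wt-W'/t=\big(\sqrt W-\sqrt{W'}\big)^2-\big(\sqrt{Wt}-\sqrt{W'/t}\big)^2 .$$

Expanding the products and applying (2) bounds that sum by

$$\sum_s\psi(\xi_s)+\mu\sum_{s,j}\psi(z_j^{s\prime}/z_j^s),$$

where the last term is absent if $\mu=0$. This gives (4). All terms on the left of (4) are nonnegative and $g$ is strictly increasing, so continuity follows.

The same expansion with prices in place of lengths gives

$$\sum_l(y_l-y_l')(p_l-p_l')\le\sum_s(2-\xi_s-1/\xi_s).$$

For the logarithm barrier, $p_l=w/(c_l-y_l)$. With $t=(c_l-y_l')/(c_l-y_l)$, the $l$th term on the left is $wt+w'/t-w-w'\ge-(\sqrt w-\sqrt{w'})^2$. This gives (5). □

### 3.3 Counting Reversals

Let $\delta=\sqrt{(b-a)(g(b)-g(a))}$.

**Theorem 3.** *For every $g$ and every $\mu\ge0$, a network with $m$ links has at most $\sqrt{mG(a)}/(2\delta)$ utilization reversals. If $g$ is a power on $[0,a]$, it has none.*

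**Proof.** Let $V=\sqrt{NW}$. Call $V$ *high* if $\mathtt{NU}\ge b$ and *low* if $\mathtt{NU}\le a$. By (4), a high value and a low value differ by at least $\delta$. By (3), every high value is at least $\sqrt{G(b)}\ge\delta$, and every low value is at most $\sqrt{mG(a)}$. The endpoints of $k$ reversals alternate between high and low, so $2k\delta\le\sqrt{mG(a)}$.

Now let $g(\rho)=C\rho^\theta$ on $[0,a]$, and let $\mathbf z'$ be an equilibrium at $W'$ with $\mathtt{NU}(W')\le a$. For $0<\lambda\le a/\mathtt{NU}(W')$, the vector $\lambda\mathbf z'$ satisfies (2) at $\lambda^{1+\theta}W'$. Hence

$$\mathtt{NU}(\lambda^{1+\theta}W')=\lambda\,\mathtt{NU}(W'). \tag{6}$$

Taking $\lambda<1$ shows that no reversal ends at $W'$. □

For LBMP, the bound is $\sqrt{a(1-b)m}/(2(b-a))$. For drops from 90 to 50 percent, this is less than $0.28\sqrt m$.

**Theorem 4.** *For the logarithm barrier and every $\mu\ge0$, the number of throughput reversals is at most*

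$$2+\sqrt{2N}\,\Big(2+\tfrac12\ln\overline W\Big),\qquad\text{where }\overline W=\max\{1,m/N\}.$$

**Proof.** In a reversal $[W,W']$, some source has $\xi_s\le1/2$. We derive three bounds on the width of the interval.

First, choose a path $j$ of that source with $z_j^s>0$ and $z_j^{s\prime}/x_s'\le z_j^s/x_s$. By (2), $x_s'd_j^{s\prime}/W'\ge x_sd_j^s/W$. The length of this path therefore at least doubles, and some link has $t=d_l'/d_l\ge2$. Its term in (4) is $t+1/t-2\ge1/2$, so

$$\sqrt{W'}-\sqrt W\ge1/\sqrt{2N}.$$

Second, the term of source $s$ in (4) is at least $W'/2$, so

$$\tfrac12\ln(W'/W)\ge1-\sqrt{W/W'}\ge1/\sqrt{2N}.$$

Third, (5) gives

$$1/\sqrt W-1/\sqrt{W'}\ge1/\sqrt{2m}.$$

Apply these bounds, respectively, to the reversals contained in $(0,1]$, $[1,\overline W]$, and $[\overline W,\infty)$. Their numbers are at most $\sqrt{2N}$, $\frac12\sqrt{2N}\ln\overline W$, and $\sqrt{2N}$. At most two further reversals contain $1$ or $\overline W$ in their interiors. □

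At moderate load, LBMP's reversals require a choice of paths, as the next result shows.

**Proposition 5.** *Take the logarithm barrier, $\mu=0$, and one path per source. If $\mathtt{NU}(W')\le1/2$ and $W<W'$, then $\mathbf x\le\mathbf x'$. In particular, there is no utilization reversal when $a\le1/2$.*

**Proof.** Let $\lambda=W/W'$. For any rates in the box $\lambda\mathbf x'\le\mathbf x\le\mathbf x'$, the induced lengths satisfy

$$1\ge\frac{d_l}{d_l'}\ge\frac{1-\rho_l'}{1-\lambda\rho_l'}\ge\lambda,$$

because $(1+\lambda)\rho_l'\le1$. Thus the continuous map $\mathbf x\mapsto(W/d_1^s)_s$ sends the box into itself. By Brouwer's theorem it has a fixed point, which satisfies (2). □

## 4 Utilization Reversals: Matching Examples

We now show that Theorem 3 is tight for every $g$ that is not a power on $[0,a]$. In this section, $\mu=0$.

Under such a cost, the relative lengths of two differently loaded sets of links drift as $W$ grows. We use this drift to send successive groups of sources onto one link and off it again.

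### 4.1 Drift of Relative Lengths

Let $h=g\circ G^{-1}$. A unit-capacity link that collects $t$ has length $h(t)$.

**Lemma 6.** *Suppose $g$ is not a power on $[0,a]$. There are positive integers $\sigma_A,\sigma_B$ and positive numbers $\eta$, $W_1<W_2$, and $\phi_1<\phi_2$ such that, with $\sigma=\max\{\sigma_A,\sigma_B\}$,*

$$(\sigma+\eta)W_2<G(a),\qquad \frac{h((\sigma_A+\eta)W_1)}{h(\sigma_BW_1)}\le\phi_1,\qquad \frac{h(\sigma_AW_2)}{h((\sigma_B+\eta)W_2)}\ge\phi_2 .$$

**Proof.** Suppose that $h(\sigma_AW)/h(\sigma_BW)$ is constant on $0<W<G(a)/\sigma$ for every pair of positive integers. Then $\chi(q)=h(qt)/h(t)$ is independent of $t\in(0,G(a))$ for every rational $q\in(0,1]$. By continuity, the same holds for every real $q\in(0,1]$.

The function $\chi$ is continuous, positive, and multiplicative. Hence $h(t)=Ct^\vartheta$ and $G^{-1}(t)=t/h(t)=t^{1-\vartheta}/C$ on $(0,G(a))$. Both functions are strictly increasing, so $0<\vartheta<1$. This makes $g$ a power on $[0,a]$, a contradiction.

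Some such ratio therefore takes different values at two points $W_1<W_2<G(a)/\sigma$. Exchange $A$ and $B$ if necessary, so that the value at $W_2$ is larger. Choose $\phi_1<\phi_2$ strictly between the two values, and then take $\eta$ small. □

For LBMP, $h(t)=1+t$, and we can take $\sigma_A=2$ and $\sigma_B=1$.

### 4.2 The Two-Ring Network

Fix a constant $\Lambda\ge1$, which is needed only in Section 6. Define the following constants, in order:

$$W_0=W_1/\Lambda,\qquad W_3=G(b)/\sigma_A,\qquad \underline g=h(W_0),\qquad \overline g=h((\sigma+\eta)W_3),$$

$$\kappa=\lceil\overline g/\underline g\rceil,\qquad \Gamma=3g(b)/\underline g,\qquad \nu=\lceil\Gamma\overline g/W_0\rceil .$$

Note that $W_0\le W_1<W_2<W_3$. For an integer $k\ge\kappa$, let $J=\kappa k$ and $M=\lceil\nu J/\eta\rceil$.

*Links.* There are two rings, $A$ and $B$. Each consists of $2J$ cyclically ordered blocks of $M$ unit-capacity links. One further link $e$ has capacity $\Gamma/M$.

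*Background sources.* Each link of $A$ is the only path of $\sigma_A$ sources. Each link of $B$ is the only path of $\sigma_B$ sources.

*Switching sources.* For each group $j\in\{1,\dots,J\}$ and each of the $2J$ block positions, there are $\nu$ sources with three paths:

- a left path, consisting of $2k$ blocks of $A$;
- a middle path, consisting of $k$ blocks of $A$, $j-1$ blocks of $B$, and $e$;
- a right path, consisting of $2j$ blocks of $B$.

In each ring, the blocks of a path are consecutive and start at the source's position.

For $I\subseteq\{1,\dots,J\}$, let $\mathcal N_I$ be the network in which only the groups in $I$ keep their middle paths. It has $O(k^2)$ links and sources.

Rotating both rings by one block is a symmetry of $\mathcal N_I$. So is permuting the links within a block, together with their background sources. By uniqueness, all links of $A$ have the same utilization $\rho_A$, and all links of $B$ have the same utilization $\rho_B$. Define the continuous function

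$$r(W)=k\,g(\rho_A)/g(\rho_B).$$

**Lemma 7.** *The following hold in every $\mathcal N_I$.*

1) *We have $r(W_1)\le\phi_1k$ and $r(W_2)\ge\phi_2k$, and $1\le r\le J$ on $[W_0,W_3]$.*
2) *If $W\le W_2$, then $\rho_A,\rho_B<a$. If $W>W_3$, then $\rho_A>b$.*
3) *In any equilibrium, a middle path of group $j$ carries traffic only if $|r-j|<1$.*
4) *If $W\in[W_0,W_3]$ and $|r-j|\le1/2$ for some $j\in I$, then $\rho_e>b$.*

**Proof.** The switching sources spend $2J^2\nu W$ in total. Each ring has $2JM$ links, which collect equal amounts. Each link therefore collects at most $\nu JW/M\le\eta W$ from these sources, so

$$\sigma_AW\le G(\rho_A)\le(\sigma_A+\eta)W,\qquad \sigma_BW\le G(\rho_B)\le(\sigma_B+\eta)W .$$

In particular, $g(\rho_A)$ and $g(\rho_B)$ lie in $[\underline g,\overline g]$ when $W\in[W_0,W_3]$. Together with Lemma 6, this proves 1) and 2).

Measure lengths in units of $Mg(\rho_B)$, the length of a block of $B$. Link $e$ then has length $\pi=g(\rho_e)/(\Gamma g(\rho_B))$, and the paths of group $j$ have lengths

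$$2r,\qquad r+j-1+\pi,\qquad 2j .$$

Since $\min\{2r,2j\}=r+j-|r-j|$, the length of the middle path minus that of the better alternative is

$$|r-j|-1+\pi. \tag{7}$$

If the middle path carries traffic, then $\pi>0$ and (7) is at most zero. This proves 3).

For 4), suppose that $\rho_e\le b$. Then $\pi\le1/3$, so (7) is negative. All $2J\nu$ sources of group $j$ send their entire traffic through $e$. Each has a path of actual length at most $2JM\overline g$, so its rate is at least $W_0/(2JM\overline g)$. The load on $e$ is thus at least $\nu W_0/(M\overline g)\ge\Gamma/M$, contradicting $\rho_e<1$. □

**Theorem 8.** *Let $\mu=0$, and suppose $g$ is not a power on $[0,a]$. For every sufficiently large $m$, some network with $m$ links and at most three paths per source has $\Omega(\sqrt m)$ utilization reversals.*

**Proof.** Take $\Lambda=1$, and let $I$ consist of the even groups. For each integer $j\in[\phi_1k,\phi_2k]$, let $W^{(j)}$ be the least $W\ge W_1$ with $r(W)=j$. By continuity and part 1) of Lemma 7, these points exist, increase with $j$, and lie in $[W_1,W_2]$. Also, $1\le j\le J$.

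For even $j$, part 4) gives $\mathtt{NU}(W^{(j)})>b$. For odd $j$, part 3) shows that $e$ is idle, so part 2) gives $\mathtt{NU}(W^{(j)})<a$.

There are therefore at least $(\phi_2-\phi_1)k/2-2$ reversals, with $O(k^2)$ links. Take $k$ as large as $m$ allows, and add unused links. □

Thus, replacing the logarithm by another barrier can change the worst case only by a constant factor, unless the new marginal cost is exactly a power up to level $a$.

### 4.3 Short Paths

The long paths above let all groups share the same links. Giving each switching source its own links takes more of them, but makes the paths short.

**Theorem 9.** *Take the logarithm barrier and $\mu=0$. For every sufficiently large $m$, some network with $m$ links, at most three paths per source, and at most two links per path has $\Omega(m^{1/3})$ utilization reversals.*

**Proof.** Fix $C>7/G(a)$. For a positive integer $k$, let $S=30(C+4)k^2$ and $\tau=SW$. A shared link $e$ has capacity $4g(b)$.

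For every even $j\in[k,2k]$, create $\lceil4g(b)(C+5)S\rceil$ switching sources. Each has three links $e_1,e_2,e_3$ of its own, and paths $\{e_1\}$, $\{e_2,e\}$, and $\{e_3\}$. Assign these three links the respective parameters

$$(u,v)=(Ck,\,2),\qquad(Ck+j-\tfrac12,\,1),\qquad(Ck+2j,\,0).$$

A link with parameters $(u,v)$ has capacity $1/u$ and is the only path of $\lfloor vS/u\rfloor$ background sources. There are $O(k^3)$ links in all.

Let $k\le\tau\le3k$. Such a link collects $W$ from each background source and between $0$ and $W$ from its switching source. Hence $|G(\rho)-v\tau/u|\le W$. It follows that $G(\rho)\le7/C$, so $\rho<a$. Its length $u(1+G(\rho))$ differs from $u+v\tau$ by at most $uW\le1/10$.

The length of the middle path minus that of the better alternative is therefore within $1/5$ of

$$|\tau-j|-\tfrac12+d_e .$$

If $\tau$ is an odd integer, this difference is positive for every group. Then $e$ is idle and $\mathtt{NU}<a$.

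If $\tau=j$ and $\rho_e\le b$, then $d_e\le1/4$ and the difference is negative for group $j$. Each of its sources sends at least $(k/S)/((C+5)k)$ through $e$. Together they fill $e$, which is impossible. Hence $\mathtt{NU}>b$ at $\tau=j$.

Each group thus gives a reversal between $\tau=j$ and $\tau=j+1$, and there are at least $k/2$ groups. Add unused links to reach $m$. □

## 5 Throughput Reversals: Matching Examples

To match Theorem 4, we need about $\sqrt n$ reversals for each doubling of $W$, over many doublings. We let one source carry most of the throughput. The other sources move together through a sequence of routes, and every second route crosses that source's links.

### 5.1 The Three-Ring Network

**Theorem 10.** *Take the logarithm barrier and $\mu=0$. For all $n\ge530$ and $m\ge4000n$, some network with $n$ sources and $m$ unit-capacity links has $\Omega(\sqrt n\log(m/n))$ throughput reversals. The implied constant is absolute.*

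**Proof.** *Construction.* Put

$$\bar n=n-1,\quad \epsilon=\frac{23}{\sqrt{\bar n}},\quad R=\Big\lfloor\Big(\frac m{145n}\Big)^{1/3}\Big\rfloor,\quad J=\Big\lfloor\frac{\ln R}\epsilon\Big\rfloor,\quad Z=2\bar nR .$$

Then $\epsilon\le1$, $R\ge3$, and $J\ge1$. Take three rings of unit-capacity links, with sizes

$$|A|=8Z,\qquad |B|=64ZR^2,\qquad |Q|=64R .$$

Their total size is at most $145nR^3\le m$. The remaining links are unused.

Source $0$ has one single-link path for each link of $Q$. For $0\le j\le J$, let

$$\alpha_j=Ze^{-j\epsilon},\qquad \beta_j=4Ze^{j\epsilon},\qquad \gamma_j=\begin{cases}0,&j\text{ even},\\ \lceil|Q|e^{-j\epsilon}/4\rceil,&j\text{ odd}.\end{cases}$$

A path of *type $j$* consists of arcs of $\lceil\alpha_j\rceil$ links of $A$, $\lceil\beta_j\rceil$ links of $B$, and $\gamma_j$ links of $Q$. Each of the other $\bar n$ sources has all paths of all types. We will use

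$$\beta_j\ge\alpha_j\ge Z/R=2\bar n,\qquad \lceil\beta_j\rceil\le4ZR,\qquad \gamma_j\le|Q|e^{-j\epsilon}/2 .$$

By rotational symmetry, the links of each ring have a common length, denoted $d_A$, $d_B$, or $d_Q$. Let $X$ be the total rate of the $\bar n$ sources and $D$ their shortest path length. Then $XD=\bar nW$.

*Choice of parameter values.* The capacity of $A$ gives $X\le|A|/(Z/R)=8R$. Consequently $\rho_B\le8R\cdot4ZR/|B|=1/2$, so $1\le d_B\le2$ for all $W$.

By (3), $d_A/d_B\to1$ as $W\to0$. Also,

$$\bar nW/(8R)\le D\le\alpha_0d_A+2\beta_0,$$

so $d_A/d_B\to\infty$ as $W\to\infty$. Let $W^{(j)}$ be the least $W$ with $d_A/d_B=\beta_j/\alpha_j=4e^{2j\epsilon}$. These points increase with $j$.

Fix $W=W^{(j)}$ and put $E=2\beta_jd_B$. For each type $i$,

$$\alpha_id_A+\beta_id_B=E\cosh((i-j)\epsilon).$$

Rounding increases this quantity by a factor of at most $1+1/\bar n$. Ignoring the links of $Q$, type $j$ is therefore shorter than every other type by at least

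$$E\,(\epsilon^2/2-1/\bar n)>256E/\bar n. \tag{8}$$

Since $d_A\ge4$, we have $\rho_A\ge3/4$. If only type $j$ is used, it follows that

$$X=|A|\rho_A/\lceil\alpha_j\rceil\ge4e^{j\epsilon}. \tag{9}$$

*Even $j$.* Type $j$ avoids $Q$, so by (8) it is the only type used. By (9), $\bar nW=XD\ge4E\ge32Z$, which gives $W\ge|Q|$. Source $0$ is alone on $Q$, so $x_0=W/d_Q=W(1-x_0/|Q|)$. Hence $x_0\ge|Q|/2$ and

$$\mathtt{NT}(W^{(j)})>|Q|/2 .$$

*Odd $j$.* Suppose $\gamma_jd_Q\le256E/\bar n$. By (8), only type $j$ is used. By (9), it places a total load of $X\gamma_j\ge|Q|$ on $Q$, which is impossible. Thus

$$d_Q>256E/(\bar n\gamma_j).$$

Type $j-1$ avoids $Q$, so $D\le(1+1/\bar n)E\cosh1\le2E$. Every used type $i$ therefore has $\cosh((i-j)\epsilon)\le2$, and hence $\alpha_i\ge\alpha_j/4$. The capacity of $A$ now gives $X\le32e^{j\epsilon}$. Consequently,

$$x_0=\frac W{d_Q}=\frac{XD}{\bar nd_Q}<\frac{X\gamma_j}{128}\le\frac{|Q|}8 .$$

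Since also $X\le8R=|Q|/8$, we obtain

$$\mathtt{NT}(W^{(j)})<|Q|/4 .$$

Each even $j<J$ thus gives a reversal $[W^{(j)},W^{(j+1)}]$. Their number is at least $J/2\ge\sqrt{\bar n}\,(\ln R)/92$, which is $\Omega(\sqrt n\log(m/n))$. □

In particular, with a fixed number $n\ge530$ of sources, the worst-case number of throughput reversals is unbounded and grows logarithmically in the number of links.

### 5.2 Path Regularization and Physical Topologies

Our examples use $\mu=0$ and describe paths as sets of links. The reversals survive small positive $\mu$ and an embedding in a graph.

**Proposition 11.** *The reversals in Theorems 8, 9, and 10 persist for all $\mu$ below a positive threshold that depends on the network. Those in Theorems 8 and 10 also occur in acyclic directed graphs with $O(m)$ links, of unequal capacities, in which each source has its own origin.*

**Proof.** For the graph, take nodes $v_0,\dots,v_m$. Join $v_{l-1}$ to $v_l$ by link $l$ and also by a two-link bypass. Join each source's origin to $v_0$ by an access link. Give all new links capacity $C$. A set of links becomes a directed path to $v_m$ by taking the bypass of every link outside the set. In both constructions $n=O(m)$, so the graph has $O(m)$ links.

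Fix $W$, and let $\mu\to0$ and, in the graph case, $C\to\infty$. The rates are bounded by the original capacities. By (3), utilizations stay away from one. Lengths are therefore bounded, and by (2) source rates stay away from zero. The lengths and utilizations of the new links tend to zero.

Every limit point of the equilibria thus satisfies (2) for the original network with $\mu=0$. By uniqueness, $\mathtt{NU}$ and $\mathtt{NT}$ converge to their original values. Each construction uses strict inequalities at finitely many values of $W$, so these inequalities persist. □

## 6 Adjusting the Control Parameter

We finally consider an operator who adjusts the common weight by measurement, with $\mu=0$.

A *tuner* knows $g$, $a$, $b$, $m$, $n$, and the capacities, but not the path sets. In one *probe*, it chooses $W$ and observes all equilibrium link loads and source rates exactly. Aggregate utility is nondecreasing in $W$, as follows by comparing the objectives of (1) at two equilibria. The best setting for level $a$ is therefore

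$$W^*=\max\{W:\mathtt{NU}(W)\le a\},$$

which exists by (3) and continuity. Given $\Lambda\ge1$, the tuner *succeeds* if it outputs $W\ge W^*/\Lambda$ with $\mathtt{NU}(W)\le b$.

**Theorem 12.** *Let $\mu=0$.*

1) *If $g$ is a power on $[0,a]$, one probe determines $W^*$.*
2) *For every $g$, $\lceil\sqrt{mG(a)}/\delta\rceil$ probes suffice to succeed with $\Lambda=1$.*
3) *Suppose $g$ is not a power on $[0,a]$, and fix any $\Lambda\ge1$. A randomized tuner that succeeds with probability at least $1/2$ on every $m$-link network with at most three paths per source needs $\Omega(\sqrt m)$ probes in the worst case. The constant depends on $g,a,b,\Lambda$.*

**Proof.** 1) Probe at $W=G(a)/n$, where $\mathtt{NU}\le a$ by (3). Equation (6) gives a value $\widehat W$ with $\mathtt{NU}(\widehat W)=a$. If $W^*$ were larger, applying (6) at $W^*$ would give $\mathtt{NU}(\widehat W)<a$. Hence $\widehat W=W^*$.

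2) Probe at $\sqrt{nW}=i\delta$ for $1\le i\le\lceil\sqrt{mG(a)}/\delta\rceil$. By (3), some grid point lies in $[\sqrt{nW^*},\sqrt{nW^*}+\delta)$. By (4), it has $\mathtt{NU}<b$. Output the largest probed $W$ with $\mathtt{NU}\le b$.

3) Use the construction of Section 4.2, with $k=\Theta(\sqrt m)$ and unused links added. Let $\mathcal N$ keep all middle paths. By Lemma 7, it has $\mathtt{NU}>b$ for every $W\ge W_0$.

For each integer $i\in[\phi_1k,\phi_2k]$, let $\mathcal N^{i}$ omit only the middle paths of group $i$. In $\mathcal N^i$, some $W\in[W_1,W_2]$ has $r(W)=i$. There $e$ is idle and $\mathtt{NU}<a$. Thus $W^*\ge W_1$, and a successful output must be at least $W_0$.

Say that $W$ *touches* $i$ if $|r(W)-i|<1$ in $\mathcal N$. Each $W$ touches at most two indices. If $W$ does not touch $i$, an equilibrium of $\mathcal N$ uses none of the omitted paths, by part 3) of Lemma 7. It is then also an equilibrium of $\mathcal N^i$, so the observations in the two networks agree.

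Run a deterministic tuner with at most $T$ probes on $\mathcal N$. Its probes and output touch at most $2T+2$ indices. For every other $i$, it behaves identically on $\mathcal N^i$. Its output there is either below $W_0$ or has $\mathtt{NU}>b$, so it fails.

There are at least $(\phi_2-\phi_1)k-1$ indices. Averaging over them and over the random choices of a randomized tuner gives

$$2T+2\ge\tfrac12\big((\phi_2-\phi_1)k-1\big).$$

Hence $T=\Omega(\sqrt m)$. □

For LBMP, every link has length at least $1/c_l$, and at $W^*$ it has length at most $1/((1-a)c_l)$. Therefore

$$\frac{\mathtt{NT}(W)}{\mathtt{NT}(W^*)}\le\frac{W}{(1-a)W^*}.$$

Part 3) thus applies to any tuner that keeps utilization at most $b$ and guarantees a fixed positive fraction of the throughput at $W^*$.

## 7 Conclusion and Future Work

We determined, up to constant factors and in the parameter ranges stated, how often LBMP's utilization and throughput can move against a common control parameter. The monotone behavior seen in simulations does not extend to general multipath networks. Changing the barrier improves the order of the worst case for utilization only if the marginal cost is a pure power throughout the operating range. A cost of that form, with a barrier attached above the target utilization, has no such reversals and can be tuned with one probe.

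Our results concern equilibria, and they leave the convergence speed under such a cost unexamined. The lower bounds also do not cover a fixed $\mu>0$ as the network grows, or tuners that set each link's weight separately. It remains open whether two paths per source suffice in Theorem 8, and where the worst case for two-link paths lies between $m^{1/3}$ and $m^{1/2}$.
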